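# A dichotomy for local optimality in bilevel problems with polyhedral followers

Claude

*Autonomous unpublished manuscript*

**Abstract** A leader pays a positive price per unit for raising the weights of the elements of a ground set. Any number of independent followers respond, each by maximizing his weights over a copy of a rational polytope from a set $\Gamma$. For one follower and a matroid, Fanghänel showed that local optimality of the leader's decision can be verified in polynomial time. We determine the complexity of this test, in the optimistic case, for every set $\Gamma$. There are four tractable cases, recognized from the edges and the two-dimensional faces of the polytopes. For each of them we give an optimality criterion that can be checked in polynomial time with linear optimization oracles. In all other cases the test is coNP-complete, already for copies of at most three of the polytopes. For 0/1 polytopes the tractable cases reduce to generalized matroids and independent yes/no decisions. We also give the dichotomy for a leader with arbitrary linear constraints and costs, and we prove coNP-completeness for a single follower who solves a path or an assignment problem.

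**Keywords** Bilevel programming · Local optimality · Matroids · Polytopes · Complexity dichotomy

## 1 Introduction

In a bilevel problem a leader fixes some data of an optimization problem that is then solved by a follower. The payoff of the leader depends on this response, and it is in general neither concave nor continuous. For this reason much of the theory concerns local solutions; see Dempe (2002).

Even local solutions are hard to handle. Recognizing one is NP-hard for linear bilevel problems (Vicente et al. 1994). The complexity of finding one is studied by Prokopyev and Ralphs (2024), and Sugishita and Carvalho (2025) give a polynomial algorithm for a single variable of the leader. Fanghänel and Dempe (2009) derived local optimality conditions for a discrete lower level. These conditions range over all optimistic responses, of which there can be exponentially many.

Fanghänel (2011) proposed to study such conditions for lower level problems that are solvable in polynomial time, beginning with matroids. In her model the leader raises the weights of the follower at a linear cost, and she obtained a polynomial test for local optimality. This leaves the question of which lower level problems admit such a test, and of what distinguishes matroids among them. To our knowledge no classification of this kind has been given.

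We answer the question for an arbitrary number of followers who face the same decision of the leader, as is usual in Stackelberg pricing (Briest et al. 2012). The feasible sets are copies of rational polytopes from a set $\Gamma$. Theorem 1 shows that the optimistic test is polynomial in four cases and coNP-hard in all others. In the first case the optimality condition is a linear program. The second consists of the generalized polymatroids and contains Fanghänel's problem. The other two lead to propagation algorithms like those for Horn and dual Horn formulas. One consequence is that generalized matroids form a maximal tractable class of set systems. Followers who choose one out of three elements, together with followers of any one type outside this class, make the test coNP-complete.

The form of the theorem follows the dichotomy of Schaefer (1978), although we do not use his result. Describing agents by the edge directions of their polytopes is an idea from equilibrium theory (Danilov et al. 2001; Baldwin and Klemperer 2019). In that field Gul and Stacchetti (1999) proved a maximality theorem for gross substitutes, concerning the existence of equilibria. The convexity property behind our first case was introduced for simple polytopes by Leung and Reiner (2002) in their work on toric varieties.

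Section 2 contains the model and the main theorem, and Sect. 3 describes the improving directions. The optimality criteria are proved in Sect. 4 and the hardness results in Sect. 5. Section 6 treats set systems, general upper levels and single followers.

## 2 Mathematical formulation of the problem

Let $E$ be a finite set. The unit vectors of $\mathbb R^E$ are denoted by $e_i$. For $X\subseteq E$, the vector $d_X$ agrees with $d$ on $X$ and is zero elsewhere. For a polytope $P$ we put $h_P(d)=\max_{y\in P}d\cdot y$, and $P^d$ is the face on which this maximum is attained.

Follower $j=1,\dots,m$ has a rational polytope $P_j\subset\mathbb R^E$ and weights $w^j\in\mathbb Q^E$. The leader has weights $w\in\mathbb Q^E$ and costs $c\in\mathbb Q^E$ with $c_i>0$ for all $i$. If he raises the weights by $x\ge\mathbf 0$, the possible total responses form the Minkowski sum

$$\Psi(x)=P_1^{\,w^1+x}+\dots+P_m^{\,w^m+x}.$$

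The optimistic problem is

$$\max_x\{\phi_o(x):x\ge\mathbf 0\},\qquad \phi_o(x)=\max_{y\in\Psi(x)}w\cdot y-c\cdot x. \tag{Opt}$$

Its local maxima are the *local optimistic solutions*. A follower with a finite feasible set is covered by taking the convex hull, which does not change $\phi_o$. The problem of Fanghänel (2011) is the case in which $m=1$ and $P_1$ is the base polytope of a matroid.

Let $\Gamma$ be a set of rational polytopes, called *types*. A *copy* of a type $P\subset\mathbb R^k$ is obtained by assigning its coordinates to $k$ distinct elements of $E$ and setting all other coordinates to zero. We study the following problem.

> **LOC($\Gamma$).** Given an instance of (Opt) in which every $P_j$ is a copy of a type in $\Gamma$, and a rational point $x\ge\mathbf 0$, decide whether $x$ is a local optimistic solution.

Each $P_j$ is given by a linear optimization oracle and a bound on the encoding length of its vertices. Polynomial time refers to this bound, the size of the other data and the number of oracle calls. For finite $\Gamma$ no oracle is needed.

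An *edge direction at* a vertex $v$ is a positive multiple of $v'-v$, where $[v,v']$ is an edge.

**Definition 1** Let $[v,v']$ be an edge of a two-dimensional face $G$. Let $u$ and $u'$ be the directions of the other edges of $G$ at $v$ and at $v'$, scaled so that

$$u'-u=\lambda(v'-v)$$

for some $\lambda\in\mathbb R$. We call $(G,[v,v'])$ a *wedge* if $\lambda<0$, that is, if the interior angles at $v$ and $v'$ add up to less than $\pi$.

Every edge of a triangle gives a wedge, and no edge of a parallelogram does.

**Definition 2** A polytope has the *substitutes property* if each edge direction has at most one positive and at most one negative entry. It is a *generalized polymatroid* if each edge direction is a multiple of some $e_i$ or $e_i-e_k$. A wedge is an *in-wedge* or an *out-wedge* if, up to a common positive factor,

$$u=e_l-\alpha e_k,\quad u'=e_l-\alpha' e_i\qquad\text{or}\qquad u=\alpha e_i-e_l,\quad u'=\alpha' e_k-e_l,$$

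respectively, with distinct $i,k,l$ and $\alpha,\alpha'>0$.

The edge condition is a standard description of bounded generalized polymatroids; see Fujishige (2005) for their theory. It holds for the base polytope and the independence polytope of a matroid.

**Theorem 1** *Let $\Gamma$ be any set of rational polytopes. Then LOC($\Gamma$) is solvable in polynomial time if one of the following conditions holds.*

- (A) *No type has a wedge.*
- (B) *All types are generalized polymatroids.*
- (C) *All types have the substitutes property, and none has an in-wedge.*
- (D) *All types have the substitutes property, and none has an out-wedge.*

*Otherwise there is a set $\Gamma_0\subseteq\Gamma$ of at most three types such that LOC($\Gamma_0$) is coNP-complete.*

**Remarks**

1. The number of followers is part of the input.
2. We allow follower weights of any sign. If they must be positive, as in Fanghänel (2011), the theorem holds with the conditions applied to those faces of the types that are exposed by positive vectors. Indeed, the proofs use a type only through the faces that can occur as optimal faces.
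3. In the pessimistic problem the maximum over $\Psi(x)$ is replaced by a minimum. Then only $x=\mathbf 0$ can be locally optimal, as Fanghänel observed for matroids: a small decrease of a positive $x_i$ saves costs and replaces $\Psi(x)$ by a subset.

## 3 The improving directions

Let $N_P(v)=\{d:v\in P^d\}$ be the normal cone at a vertex $v$. It consists of all $d$ with $d\cdot u\le0$ for every edge direction $u$ at $v$. We use three elementary facts.

- (F1) $P^{g+\delta}=(P^g)^\delta$ for all sufficiently small vectors $\delta$.
- (F2) Suppose that $d\cdot y$ is constant on a face $G\not\subseteq P^d$. Then $G$ lies in a face of dimension $\dim G+1$ on which $d\cdot y$ takes larger values.
- (F3) If every edge direction of $P$ is supported in $X$ or in $E\setminus X$, then $P$ is the product of its projections to $X$ and to $E\setminus X$.

For (F3), note that a vertex that maximizes $d$ also maximizes $d_X$ and $d_{E\setminus X}$, so that $h_P$ splits into a sum.

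By the equivalence of optimization and separation (Grötschel et al. 1988, Chap. 6), we can optimize over a face $P^g$ in polynomial time. We can also find an improving edge at a nonoptimal vertex, by optimizing over its vertex figure.

For any polytope $Q$ we write $F=Q^w$ and define the *star*

$$\Sigma(Q)=\{d:Q^d\cap F\ne\emptyset\}=\bigcup_{v\text{ vertex of }F}N_Q(v).$$

If $d\in\Sigma(Q)$, then $Q^d\cap F=F^d$. Moreover,

$$d\in\Sigma(Q)\iff h_Q(d+w)=h_Q(d)+h_Q(w). \tag{1}$$

So membership in a star can be tested in polynomial time.

Now fix a point $x\ge\mathbf 0$ and put

$$S=\{i:x_i>0\},\qquad Q_j=P_j^{\,w^j+x},\qquad Q=Q_1+\dots+Q_m.$$

Support functions are subadditive in $d$ and additive under Minkowski sums. Hence (1) gives $\Sigma(Q)=\bigcap_j\Sigma(Q_j)$. We call $d$ an *improving direction* if

$$d\in\Sigma(Q),\qquad d_i\ge0\ \text{ for all } i\notin S,\qquad c\cdot d<0.$$

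The next lemma is the form that the condition of Fanghänel and Dempe (2009) takes in our model.

**Lemma 1** *The point $x$ is a local optimistic solution if and only if there is no improving direction.*

*Proof* For small $d$ we have $\Psi(x+d)=Q^d$ by (F1). If $d\in\Sigma(Q)$, then $\phi_o(x+d)=\phi_o(x)-c\cdot d$. Otherwise the maximum of $w$ over $Q^d$ is less than $h_Q(w)$ by at least a positive constant. This loss exceeds $|c\cdot d|$ for small $d$. □

The cones $N_Q(v)$ are described by inequalities of polynomial encoding length. So if an improving direction exists, there is one of polynomial encoding length, and the test belongs to coNP.

Next we describe the boundary of a star. Let $Q$ be any polytope with $F\ne Q$. For a vertex $v$ of $F$, let $U(v)$ be the set of directions of the edges at $v$ that do not lie in $F$, scaled so that $w\cdot u=-1$. This set is nonempty. Put

$$\theta_Q(d)=\min\{s\in\mathbb R:d+sw\in\Sigma(Q)\}.$$

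**Lemma 2**

1. *For every vertex $v$ of $F^d$ we have $\theta_Q(d)=\max_{u\in U(v)}d\cdot u$. The function $\theta_Q$ is continuous, and $\Sigma(Q)=\{d:\theta_Q(d)\le0\}$.*
2. *The face $Q^{d+\theta_Q(d)w}$ meets $F$ in $F^d$ and is not contained in $F$.*
3. *Let $Q$ be a polygon with $F=[v,v']$, $U(v)=\{u\}$ and $U(v')=\{u'\}$. Then $\theta_Q(d)=\min\{d\cdot u,d\cdot u'\}$ if $(Q,F)$ is a wedge, and $\theta_Q(d)=\max\{d\cdot u,d\cdot u'\}$ otherwise.*

*Proof* The vertex $v$ maximizes $d+sw$ over $F$ for every $s$. Hence $d+sw\in\Sigma(Q)$ if and only if $d+sw\in N_Q(v)$, that is, if $s\ge d\cdot u$ for all $u\in U(v)$. Continuity follows because this formula holds on each of the closed cones $N_F(v)$.

The face in part 2 contains the edge for which the maximum is attained, and so it is not contained in $F$.

In part 3, $\theta_Q(d)$ equals $d\cdot u$ if $d\cdot(v'-v)\le0$, and it equals $d\cdot u'$ if $d\cdot(v'-v)\ge0$. Now use $u'-u=\lambda(v'-v)$. □

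## 4 Optimality criteria

### 4.1 Followers without wedges

Let $U(Q)$ be the union of the sets $U(v)$ over all vertices of $F$. It is empty if $F=Q$.

**Lemma 3** *If a polytope $Q$ has no wedge, then $\Sigma(Q)=\{d:d\cdot u\le0\text{ for all }u\in U(Q)\}$.*

*Proof* We may assume $F\ne Q$. We first show that $\theta_Q$ is convex. Given $d$, let $d^*=d+\theta_Q(d)w$ and $G=Q^{d^*}$. By (F1), for small $\delta$ and $s$ we have $d^*+\delta+sw\in\Sigma(Q)$ if and only if $\delta+sw\in\Sigma(G)$. Thus

$$\theta_Q(d+\delta)=\theta_Q(d)+\theta_G(\delta)\quad\text{for all small }\delta. \tag{2}$$

If $\dim G\le2$, then $G^w=G\cap F$ is a vertex or an edge of a polygon. In both cases $\theta_G$ is convex by Lemma 2.

If $\dim G\ge3$, then $d^*$ is orthogonal to the direction space of $G$. So $d$ lies in one of finitely many subspaces of codimension at least two. Every segment is a limit of segments that avoid these subspaces. On those segments $\theta_Q$ is locally convex and hence convex. By continuity it is convex everywhere.

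Now let $u\in U(Q)$, and let $d^*$ expose the corresponding edge. Then $\theta_Q(d^*)=0=d^*\cdot u$, and (2) shows that $\theta_Q(d)=d\cdot u$ near $d^*$. Convexity gives $\theta_Q(d)\ge d\cdot u$ for all $d$. Hence $\theta_Q(d)=\max_{u\in U(Q)}d\cdot u$. □

**Theorem 2** *Suppose that no $Q_j$ has a wedge. Then $x$ is a local optimistic solution if and only if there is a vector $z$ in the cone generated by $U(Q_1)\cup\dots\cup U(Q_m)$ with*

$$c+z\ge\mathbf 0\qquad\text{and}\qquad (c+z)\cdot x=0.$$

*This can be decided in polynomial time.*

*Proof* By Lemma 3 the improving directions are the solutions of a linear system, and Farkas' lemma gives the criterion. To solve the system with the ellipsoid method we must separate over each $\Sigma(Q_j)$. Given $d\notin\Sigma(Q_j)$, compute a vertex $v$ of $(Q_j^w)^d$ and an edge direction $u$ of $Q_j$ at $v$ with $d\cdot u>0$. This edge does not lie in $Q_j^w$. So $d\cdot u\le0$ is a violated inequality of the system. □

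### 4.2 Substitutes and generalized polymatroids

In the rest of Sect. 4 all polytopes have the substitutes property. This property passes to faces and to Minkowski sums, since every edge of a sum is parallel to an edge of a summand. The same holds for being a generalized polymatroid.

An edge direction *exits* a set $X\subseteq E$ if it has a negative entry in $X$ and no positive entry in $X$. We call $X$ *closed at* a vertex $v$ if no edge direction at $v$ exits $X$. Unions and intersections of sets closed at $v$ are closed at $v$.

**Lemma 4** *Let $d\in N_Q(v)$. Then $\{i:d_i<0\}$ is closed at $v$. If $X$ is closed at $v$ and $d_X\le\mathbf 0$, then $d_X\in N_Q(v)$.*

*Proof* A direction $u$ that exits $\{i:d_i<0\}$ has $d\cdot u>0$, which proves the first claim. For the second, let $u$ be an edge direction at $v$. If $u$ has no negative entry in $X$, then $d_X\cdot u\le0$. Otherwise $u$ is supported in $X$, and $d_X\cdot u=d\cdot u\le0$. □

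Put

$$T=\{i:w_i<0\},\qquad \mathcal R(Q)=\{X\subseteq T:w_X\in\Sigma(Q)\}.$$

By Lemma 4, the set $T$ is closed at every vertex of $F$, and $\mathcal R(Q)$ consists of the subsets of $T$ that are closed at some vertex of $F$. In particular $\emptyset,T\in\mathcal R(Q)$. A set $X\in\mathcal R(Q)$ is closed at every vertex of $F^{w_X}$. For the sum $Q=Q_1+\dots+Q_m$ we have $\mathcal R(Q)=\bigcap_j\mathcal R(Q_j)$.

**Theorem 3** *Suppose that all $Q_j$ have the substitutes property. Then $x$ is a local optimistic solution if and only if*

1. *$-e_i\notin\Sigma(Q)$ for all $i\in S$, and*
2. *no nonempty subset of $S$ belongs to $\mathcal R(Q)$.*

*Proof* If a condition fails, then $-e_i$ or $w_X$ is an improving direction.

Conversely, let $d\in N_Q(v)$ be improving, where $v$ is a vertex of $F$. The set $X_0=\{i:d_i<0\}$ is nonempty, contained in $S$, and closed at $v$. If it meets $T$, then $X_0\cap T$ violates condition 2. So assume $w_i\ge0$ on $X_0$.

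Let $\lambda\ge0$ be the minimum of $w_i/|d_i|$ over $X_0$, and let $X$ be the set of minimizers. For $\lambda'$ slightly larger than $\lambda$ we have

$$X=X_0\cap\{i:w_i+\lambda'd_i<0\}.$$

Since $w+\lambda'd\in N_Q(v)$, the set $X$ is closed at $v$. Thus $v\in Q^{d_X}$, and $w_X=-\lambda d_X$.

Let $\Omega$ be the set of vectors that are negative on $X$ and zero elsewhere. For $g\in\Omega$, an edge direction of $Q^g$ is orthogonal to $g$. It therefore cannot have exactly one nonzero entry in $X$, and so it is supported in $X$ or in $E\setminus X$. By (F3), $Q^g$ is a product. By (F1), its factor on $E\setminus X$ is locally constant in $g\in\Omega$, and hence constant on $\Omega$.

Choose $i\in X$ and take $g=-e_i+\varepsilon d_X$ with small $\varepsilon>0$. We obtain a point $v'\in Q^g\subseteq Q^{-e_i}$ that agrees with $v$ outside $X$. Then

$$w\cdot(v'-v)=\lambda\,d_X\cdot(v-v')\ge0.$$

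Thus $v'\in F$ and $-e_i\in\Sigma(Q)$, which violates condition 1. □

Condition 1 is easy to test. The following lemma is the tool for condition 2.

**Lemma 5** *Let $D\subseteq T$, and suppose that $w\cdot u=0$ for every edge direction $u$ of $Q$ with two nonzero entries in $D$. Let $X\in\mathcal R(Q)$.*

1. *If $X\subseteq D$, then every $X'\subseteq X$ belongs to $\mathcal R(Q)$.*
2. *If $X\supseteq T\setminus D$, then every $X'$ with $X\subseteq X'\subseteq T$ belongs to $\mathcal R(Q)$.*

*Proof* Let $G=F\cap Q^{w_X}$, and let $v$ be a vertex of $G$ that maximizes $w_{X'}$ over $G$. The sets $X$ and $T$ are closed at $v$. Suppose that an edge direction $u$ at $v$ exits $X'$. In case 1 it has two nonzero entries in $X$. In case 2 it has two nonzero entries in $T\setminus X$. In both cases $w\cdot u=w_X\cdot u=0$, so the edge lies in $G$. But $w_{X'}\cdot u>0$, contrary to the choice of $v$. □

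**Theorem 4** *Suppose that all $Q_j$ are generalized polymatroids. Then $x$ is a local optimistic solution if and only if*

$$\min_{y\in F}y_i>\min_{y\in Q}y_i\qquad\text{for all }i\in S.$$

*This can be decided in polynomial time.*

*Proof* The criterion is condition 1 of Theorem 3. We show that it fails whenever condition 2 fails.

Let $\emptyset\ne X\subseteq S\cap T$ be closed at a vertex $v$ of $F$. Let $D$ be the set of elements of $X$ with the least weight. An edge direction $e_i-e_k$ at $v$ satisfies $w_i\le w_k$, so $D$ is closed at $v$ as well. As $w$ is constant on $D$, Lemma 5 gives $\{i\}\in\mathcal R(Q)$ for $i\in D$. Hence $-e_i\in\Sigma(Q)$. □

For one matroid the criterion says that every raised element belongs to all optimistic bases but not to all optimal bases. This is an equivalent form of the criterion of Fanghänel (2011).

**Example 1** In general, condition 2 cannot be dropped. Let $S=E=\{1,2\}$, $w=(-1,-1)$, $Q_1=[e_2,2e_1]$ and $Q_2=[e_1,2e_2]$. Then

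$$\Sigma(Q)=\{d:2d_1\le d_2,\ 2d_2\le d_1\}.$$

Neither weight can be lowered on its own, but $(-1,-1)$ is an improving direction.

### 4.3 Substitutes without in-wedges or without out-wedges

We need the following observation:

$$\text{for any chain }X_1\subseteq\dots\subseteq X_r\subseteq T,\text{ some vertex of }F\text{ maximizes all }w_{X_s}\text{ over }F. \tag{3}$$

To see this, let $u$ be an edge direction of $F$. Since $w\cdot u=0$, either $u$ vanishes on $T$, or it has two nonzero entries in $T$ whose contributions to $w\cdot u$ cancel. So the numbers $w_{X_s}\cdot u$ are all nonnegative or all nonpositive. A vertex that maximizes $\sum_s w_{X_s}$ over $F$ therefore maximizes every summand.

We write $Y+i$ for $Y\cup\{i\}$.

**Lemma 6** *Let $Y\subseteq T$, and let $i,k\in T\setminus Y$ be distinct with $Y+i,\,Y+k\in\mathcal R(Q)$.*

1. *If $Y+i+k\notin\mathcal R(Q)$, then $Q$ has an in-wedge.*
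2. *If $Y\notin\mathcal R(Q)$, then $Q$ has an out-wedge.*

*Proof* By (3), the face $H=F^{w_Y}\cap F^{w_{Y+i+k}}$ is nonempty. The function $w_iy_i+w_ky_k$ is constant on $H$. By (F3), $H$ is the product of a possibly degenerate segment in the coordinates $i,k$ and a polytope in the other coordinates. Fixing a vertex of the second factor gives a face $[v,v']$ with $v_i\le v'_i$ and $v_k\ge v'_k$.

By (3), $H$ contains a maximizer of $w_{Y+i}$ over $F$. Hence $v$ is such a maximizer, and $Y+i$ is closed at $v$. In the same way, $Y+k$ is closed at $v'$.

Let $Z=Y+i+k$ in case 1 and $Z=Y$ in case 2. If $v=v'$, then $Z$ would be closed at $v$. So $[v,v']$ is an edge, and $v_i<v'_i$. The function $w_Z\cdot y$ is constant on this edge and is not maximal there. By (F2), the edge lies in a two-dimensional face whose directions $u,u'$ from Definition 1 satisfy $w_Z\cdot u>0$ and $w_Z\cdot u'>0$. Since $w\cdot u\le0$ and $w\cdot u'\le0$, both directions exit $Z$. Since $T$ is closed, both have a positive entry in $T\setminus Z$.

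Recall that $u$ does not exit $Y+i$ and that $u'$ does not exit $Y+k$.

- In case 1, the negative entry of $u$ is therefore at $k$, and that of $u'$ is at $i$.
- In case 2, the positive entry of $u$ is at $i$, and that of $u'$ is at $k$.

In both cases the remaining entries lie outside $\{i,k\}$. They coincide, because $u'-u=\lambda(v'-v)$ is supported in $\{i,k\}$. Finally, $u'_i-u_i<0$ shows that $\lambda<0$. □

**Lemma 7** *Let $Z\subseteq T$ with $Z\notin\mathcal R(Q)$.*

1. *If $Q$ has no in-wedge, we can find in polynomial time an element of $Z$ that lies in no $X\in\mathcal R(Q)$ with $X\subseteq Z$.*
2. *If $Q$ has no out-wedge, we can find in polynomial time an element of $T\setminus Z$ that lies in every $X\in\mathcal R(Q)$ with $X\supseteq Z$.*

*Proof* The number $\kappa=\theta_Q(w_Z)$ is positive and has polynomial encoding length. We compute it by binary search with (1), followed by continued fraction rounding. Let $Q'=Q^{w_Z+\kappa w}$. By Lemma 2, $(Q')^w=F^{w_Z}$, and $w$ is not constant on $Q'$. This face has three properties.

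(a) $Z\notin\mathcal R(Q')$. Indeed, on $Q'$ maximizing $w_Z$ is the same as minimizing $w$.

(b) Lemma 5 applies to $Q'$ both with $D=Z$ and with $D=T\setminus Z$. Indeed, every edge direction of $Q'$ satisfies $w_Z\cdot u+\kappa\,w\cdot u=0$.

(c) If $X\in\mathcal R(Q)$ is a subset or a superset of $Z$, then $X\in\mathcal R(Q')$. Indeed, by (3) some vertex of $F^{w_Z}$ lies in $F^{w_X}\subseteq Q^{w_X}$.

For part 1, take a minimal subset of $Z$ that is not in $\mathcal R(Q')$. By Lemma 6 applied to $Q'$, it is a singleton. So we can find $i\in Z$ with $\{i\}\notin\mathcal R(Q')$ by trying all elements. By (b) and (c), this $i$ lies in no $X\in\mathcal R(Q)$ with $X\subseteq Z$.

For part 2, take a maximal set between $Z$ and $T$ that is not in $\mathcal R(Q')$. By Lemma 6 it misses exactly one element of $T$. So we can find $i\in T\setminus Z$ with $T\setminus\{i\}\notin\mathcal R(Q')$. By (b) and (c), this $i$ lies in every $X\in\mathcal R(Q)$ with $X\supseteq Z$. □

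**Algorithm 1** (Optimality test in the cases (C) and (D))

1. *If $-e_i\in\Sigma(Q)$ for some $i\in S$, reject.*
2. *In case (C), set $Z=S\cap T$. While $Z\notin\mathcal R(Q_j)$ for some $j$, remove from $Z$ the element given by Lemma 7(1) for $Q_j$. Accept if and only if the final set is empty.*
3. *In case (D), do the following for each $s\in S\cap T$. Set $Z=\{s\}$. While $Z\notin\mathcal R(Q_j)$ for some $j$, add to $Z$ the element given by Lemma 7(2) for $Q_j$. Accept if and only if none of the final sets is contained in $S$.*

**Theorem 5** *In the cases (C) and (D), Algorithm 1 decides LOC($\Gamma$) in polynomial time.*

*Proof* Each while loop has at most $|E|$ iterations. By Lemma 7, Step 2 ends with the greatest member of $\mathcal R(Q)$ contained in $S$. Step 3 ends with the least member of $\mathcal R(Q)$ containing $s$. Now apply Theorem 3. □

## 5 The hard cases

In the reductions we prescribe the set $S$ and let $x$ be its incidence vector. We can also prescribe each $Q_j$ as a copy of any face of a type: take $w^j=g-x$, where $g$ exposes that face.

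Only edges and wedges are used. An edge with direction $g$ and $w\cdot g<0$ has the star

$$\{d:d\cdot g\le0\}. \tag{4}$$

By Lemma 2, the polygon of a wedge with $w\cdot u=w\cdot u'<0$ has the star

$$\{d:\min\{d\cdot u,d\cdot u'\}\le0\}. \tag{5}$$

We reduce from 3-SAT and from vertex cover (Garey and Johnson 1979).

### 5.1 Substitutes with unequal exchange rates

**Theorem 6** *Let $\Gamma$ be a finite set of types with the substitutes property that satisfies none of (B), (C), (D). Then LOC($\Gamma$) is coNP-complete.*

*Proof* We take all costs equal to one and all weights of the leader negative, so that $T=E$. By Theorem 3, the point $x$ fails to be locally optimal if and only if some nonempty $X\subseteq S$ lies in all families $\mathcal R(Q_j)$. We read each family as a Boolean constraint on $X$. Coordinates that are constant on $Q_j$ are placed on new elements outside $S$ and play no role.

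*Implications.* Since (B) fails, some edge has a direction $\gamma e_i-e_k$ with $\gamma>1$. If $\gamma|w_i|>|w_k|$, then by (4) this edge imposes the constraint $k\Rightarrow i$. Along such an implication the absolute weight may rise arbitrarily or fall by any factor less than $\gamma$. So a chain of new elements of $S$ imposes an implication between any two given elements. Its length depends only on the ratio of their weights.

*Two kinds of clauses.* Give an in-wedge the weights $w_l=-1$, $w_k=-1/(2\alpha)$ and $w_i=-1/(2\alpha')$. By (5) it imposes

$$i\wedge k\Rightarrow l.$$

Give an out-wedge the weights $w_l=-1$, $w_i=-2/\alpha$ and $w_k=-2/\alpha'$. It imposes

$$l\Rightarrow i\vee k.$$

To impose such a clause on *main elements* of weight $-1$, we place the wedge on three new elements of $S$. We join each of them to its main element by implications in both directions. All chains have bounded length.

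*The reduction.* Given a 3-SAT formula, take as main elements a root $r$, an element $o$, all literals, and one element $a$ for each clause. All of them except $o$ belong to $S$. We impose

- $z\wedge\bar z\Rightarrow o$ for every variable $z$;
- $r\Rightarrow\ell_1\vee a$ and $a\Rightarrow\ell_2\vee\ell_3$ for every clause $\ell_1\vee\ell_2\vee\ell_3$;
- $p\Rightarrow r$ for every main element $p\ne r$.

Every auxiliary element of $S$ implies a main element. So a nonempty solution $X\subseteq S$ contains $r$. Its literals are then consistent and meet every clause. Conversely, a satisfying assignment gives a solution that consists of $r$, the true literals, the elements $a$ with $\ell_2\vee\ell_3$ true, and the corresponding auxiliary elements. □

### 5.2 Complements

Now suppose that some type has an edge direction with two entries of the same sign. After changing the sign and renumbering, we have an edge direction $a$ with $a_1,a_2>0$. Suppose also that some type has a wedge, with directions $u,u'$ and $b=v'-v$. We will use a standard exact penalty argument.

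**Lemma 8** *Let $K\subseteq\mathbb R^n$ be a finite union of polyhedral cones, each described by inequalities of encoding length at most $\varphi$. Let $f$ and $\ell$ be rational linear functions with $\ell\ge0$ on $K$. From $n,\varphi,f,\ell$ we can compute, in time polynomial in $n$, $\varphi$ and the encoding lengths of $f$ and $\ell$, a number $M_0$ with the following property. For all $M\ge M_0$, the function $f+M\ell$ takes a negative value on $K$ if and only if $f$ takes a negative value on $K\cap\{\ell=0\}$.*

*Proof* Each cone is generated by integer vectors of encoding length polynomial in $n$ and $\varphi$ (Schrijver 1986, Sect. 10.2). Choose $M_0$ so that $f+M_0\ell\ge0$ on all such vectors with $\ell>0$. If $f+M\ell$ is negative somewhere on $K$, it is negative at a generator, and this generator has $\ell=0$. The converse is clear. □

An *elementary constraint* on real variables has one of the forms

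$$g\cdot z\le0\quad\text{or}\quad g\cdot z\ge0\quad\text{with }g\in\{a,b,u,u'\},\qquad\text{or}\qquad\min\{u\cdot z,u'\cdot z\}\le0.$$

Here each entry of $z$ is a variable or the constant $0$. Let NEG be the problem of deciding whether a given rational linear function $f$ takes a negative value on the solutions of a given system of elementary constraints.

In NEG the coefficients of $f$ have arbitrary signs, and no weights restrict how the constraints are combined. The edge $a$ lets us simulate this freedom.

**Lemma 9** *NEG reduces in polynomial time to the complement of LOC($\Gamma$).*

*Proof* A *link* on two elements $(i,k)$ is a follower whose face $Q_j$ is a copy of the edge with direction $a$. Its first two coordinates are placed on $i$ and $k$. The others are placed on new elements outside $S$ of weight zero. Suppose that $d$ vanishes outside $S$. Then by (4) the link imposes $a_1d_i+a_2d_k\le0$ if $a_1w_i+a_2w_k<0$. It imposes the reverse inequality if $a_1w_i+a_2w_k>0$.

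We build the instance in three steps.

1. Take an element of $S$ for each variable, and an element outside $S$ for the constant $0$, all of weight zero. For each elementary constraint take a follower on new elements of $S$, with weights chosen so that its star (4) or (5) is this constraint. It remains to enforce equations $d_i=d_k$ between these new elements and the elements that represent the entries of $z$.

2. For each such equation take a new element $q\in S$ and links on $(i,q)$ and $(k,q)$. Choose $w_q$ so negative that they impose $a_1d_i+a_2d_q\le0$ and $a_1d_k+a_2d_q\le0$. Let $\ell_1$ be minus the sum of all these left-hand sides.

3. For every element $i\in S$ from Steps 1 and 2 take a new element $p\in S$ and a link on $(i,p)$. Choose $w_p$ so large that it imposes $a_1d_i+a_2d_p\ge0$. Let $\ell_2$ be the sum of these left-hand sides. It has a positive coefficient at every element of $S$.

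Finally let $\ell_3=\sum_{i\notin S}d_i$. Put

$$K_3=\{d\in\Sigma(Q):d_i\ge0\text{ for }i\notin S\},\qquad K_{r-1}=K_r\cap\{\ell_r=0\}\quad(r=3,2,1).$$

Then $\ell_r\ge0$ on $K_r$. On $K_0$ all links are tight, so the required equations hold. Conversely, every solution of the system extends to a point of $K_0$. Define the costs by

$$c\cdot d=f(d)+M_1\ell_1(d)+M_2\ell_2(d)+M_3\ell_3(d).$$

Choose $M_1,M_2,M_3$ in this order by Lemma 8, with $M_2$ and $M_3$ also large enough to make all costs positive. Then an improving direction exists if and only if $f$ takes a negative value on $K_0$. □

**Lemma 10** *NEG is NP-hard.*

*Proof* Call a relation *expressible* if it can be defined by finitely many elementary constraints with auxiliary variables. Put $\mu=a_1/a_2$. The relation $z'=-\mu z$ is expressible. So is $z\le z'$, by

$$a_1z+a_2y\le0\le a_1z'+a_2y.$$

Choose two coordinates on which $u$ and $u'$ are linearly independent, and put zeros in all others. From now on we regard $u,u',b$ as nonzero vectors of $\mathbb Q^2$.

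Call $\sigma\in\mathbb Q$ *admissible* if $z'=\sigma z$ is expressible. The numbers $0$, $1$ and $-\mu$ are admissible. So are products of admissible numbers and inverses of nonzero ones. The equations $g\cdot z=0$ also give the following rule:

(∗) If a vector of $\mathbb Q^2$ is orthogonal to $u$, $u'$ or $b$ and has one nonzero admissible coordinate, then its other coordinate is admissible too.

Let $C=\{z\in\mathbb R^2:u\cdot z>0,\ u'\cdot z>0\}$. Its boundary $\partial C$ consists of two linearly independent rays. It is expressible by

$$u\cdot z\ge0,\qquad u'\cdot z\ge0,\qquad\min\{u\cdot z,u'\cdot z\}\le0.$$

We will choose a box $B$ with admissible bounds such that $\partial C\cap B=[0,\rho]\cup[0,\rho']$ with $\rho,\rho'\ne0$. We will also choose linear functions $p,q$, each an admissible multiple of a coordinate, such that

$$(p,q)(\rho)=(1,\sigma),\qquad(p,q)(\rho')=(\tau,\eta),\qquad\sigma\le\tau<\eta\le1. \tag{6}$$

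*Case 1: some coordinate, say the first, is positive on one ray and negative on the other.* Take $B=[-\mu,1]^2$. By (∗), the coordinates of $\rho$ and $\rho'$ are admissible. Name the two points so that $\sigma=\rho'_1/\rho_1\in[-1,0)$. Put $p=z_1/\rho_1$ and $q=\sigma p$. Then (6) holds with $\tau=\sigma$ and $\eta=\sigma^2$.

*Case 2: both rays lie in one closed quadrant.* Then $C$ lies in the open quadrant. The open ray $\{z:u\cdot z=u'\cdot z>0\}$ lies in $C$ and is orthogonal to $b$. It contains a point $\nu$ with $\nu_1\in\{1,-\mu\}$, and $\nu_2\ne0$ is admissible by (∗). Let $B$ be the box with opposite corners $0$ and $\nu$. Put $p=z_1/\nu_1$ and $q=z_2/\nu_2$.

In these coordinates $B$ is the unit square, and the two rays lie on different sides of its diagonal. They leave $B$ at points $(1,\sigma)$ and $(\tau,1)$ with $\sigma,\tau<1$. After interchanging $p$ and $q$ if necessary, (6) holds with $\eta=1$.

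Now let a graph with vertex set $V$ and an integer $k$ be given. Take a variable $t\ge0$ and a pair of variables $z^r\in\partial C\cap tB$ for each $r\in V$. For every edge $\{r,s\}$, in one fixed orientation, require $q(z^r)\le p(z^s)$. All these conditions are expressible, each with a bounded number of constraints.

Let $\psi$ be the linear function with $\psi(\rho)=\psi(\rho')=1$. Then

$$\ell=\sum_{r\in V}\bigl(t-\psi(z^r)\bigr)$$

is nonnegative on all solutions. It vanishes exactly if $z^r\in\{t\rho,t\rho'\}$ for all $r$.

Suppose that $\ell=0$ and $t>0$. By (6), the constraint of an edge $\{r,s\}$ fails exactly if $z^r=z^s=t\rho'$. So the constraints say that $W=\{r:z^r=t\rho\}$ is a vertex cover. Moreover,

$$f:=\sum_{r\in V}\frac{p(z^r)-\tau t}{1-\tau}-\Bigl(k+\frac12\Bigr)t=t\Bigl(|W|-k-\frac12\Bigr).$$

For $t=0$ we have $f=0$. With $M$ from Lemma 8, the function $f+M\ell$ therefore takes a negative value if and only if there is a vertex cover of size at most $k$. □

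### 5.3 Proof of the dichotomy and an example

*Proof of Theorem 1* The polynomial cases are Theorems 2, 4 and 5. Suppose that none of (A)–(D) holds. Then some type has a wedge.

If some type lacks the substitutes property, then Lemmas 9 and 10 apply to these at most two types. Otherwise choose one type violating each of (B), (C) and (D), and apply Theorem 6 to them. Membership in coNP was shown after Lemma 1. □

**Example 2** Let $\Delta_1$ and $\Delta_2$ be the triangles of the followers who choose exactly one and exactly two out of three elements. The triangle $\Delta_1$ has only in-wedges, and $\Delta_2$ has only out-wedges. Let $L=[e_1,2e_2]$ and $L'=[\mathbf 0,e_1+e_2]$.

1. The sets $\{L'\}$, $\{\Delta_1,\Delta_2\}$, $\{\Delta_2,L\}$ and $\{\Delta_1,L\}$ satisfy only (A), only (B), only (C) and only (D), respectively. So none of the four cases is redundant.
2. The set $\{\Delta_1,\Delta_2,L\}$ is hard, although each of its proper subsets is tractable. So the bound of three types cannot be lowered, unless P = NP.
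3. The set $\{\Delta_1,L'\}$ is hard. So is the single triangle with the vertices $\mathbf 0$, $e_1$ and $e_1+e_2$.

## 6 Further classifications

### 6.1 Set systems

We identify a nonempty family of sets with the convex hull of its incidence vectors. The family is a *generalized matroid* if this polytope is a generalized polymatroid. If all its sets have the same size, this means that it is the family of bases of a matroid (Gelfand et al. 1987).

We call a family a *cube* if there are a set $I$ and disjoint nonempty blocks $D_1,\dots,D_r$ such that its members are the symmetric differences of $I$ with all unions of blocks. Such a follower makes $r$ independent yes/no decisions.

**Corollary 1** *Let $\Gamma$ consist of 0/1 polytopes. Then LOC($\Gamma$) is polynomial if all types are generalized matroids or all types are cubes. Otherwise it is coNP-hard. In particular, LOC($\{\Delta_1,P\}$) is coNP-complete for every 0/1 polytope $P$ that is not a generalized matroid.*

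*Proof* Differences of vertices have entries in $\{0,\pm1\}$, so (C) and (D) each imply (B). The two-dimensional faces of a cube are rectangles, so a cube has no wedge. It remains to show that a 0/1 polytope $P$ without wedges is a cube.

Let $[v,v']$ be an edge, and let $u$ be the direction of another edge at $v$. Apply Lemma 3 with $w$ exposing $[v,v']$. It gives $d\cdot u\le0$ on $N_P(v')$, so $u$ is a feasible direction at $v'$ as well as at $v$. Hence $u_i\ne0$ implies $v_i=v'_i$.

Thus the edges at each vertex have disjoint supports, and there are exactly $r=\dim P$ of them. Let $D_1,\dots,D_r$ be these supports at one vertex $I$. The 0/1 points in the affine hull of $P$ arise from $I$ by flipping unions of these blocks. At any vertex the $r$ edges flip disjoint nonempty unions of blocks, so each flips a single block. Hence all these 0/1 points belong to $P$. □

### 6.2 General upper levels

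The cases (B)–(D) depend on the leader's positive costs and on his having only sign constraints. Without these assumptions only (A) remains.

**Theorem 7** *Replace $x\ge\mathbf 0$ in (Opt) by an arbitrary rational system of linear inequalities, and let $c$ be an arbitrary rational vector. Testing local optimistic solutions is polynomial if no type in $\Gamma$ has a wedge. For any single type with a wedge it is coNP-complete.*

*Proof* Lemma 1 remains valid with the cone of feasible directions at $x$ in place of the sign constraints. The algorithm of Theorem 2 and the proof of membership in coNP carry over.

For hardness, let a graph and an integer $k$ be given. For each vertex $r$ take a follower with star (5) on a block $x^r$ of new coordinates. Put $\xi_r=u\cdot x^r$ and $\xi'_r=u'\cdot x^r$. With one further coordinate $t$, let the leader's constraints be

$$\xi_r\ge0,\qquad\xi'_r\ge0,\qquad\xi_r+\xi'_r=t,\qquad\xi_r+\xi_s\ge t\ \text{ for every edge }\{r,s\}.$$

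Let his cost be $\sum_r\xi_r-(k+\frac12)t$, and test the point $x=\mathbf 0$. The stars force $\xi_r\in\{0,t\}$, and both values can occur because $u$ and $u'$ are linearly independent. So an improving direction exists if and only if there is a vertex cover of size at most $k$. □

### 6.3 A single follower

We return to the problem (Opt). The hardness in Theorem 1 uses many followers. For two basic problems one follower is enough.

**Theorem 8** *Testing local optimistic solutions of (Opt) is coNP-complete for a single follower who chooses a maximum weight $s$–$t$ path in an acyclic digraph. The same holds for a maximum weight perfect matching in a bipartite graph.*

*Proof* Given a 3-SAT formula, form blocks $0,\dots,N$, first one for each variable and then one for each clause. A variable block has the two literals of its variable, and a clause block has the literals of its clause.

Block $r$ has vertices $a_r,b_r$ and a path $a_r\to p\to q\to b_r$ for each of its literals. Let $S$ consist of the arcs $(b_{r-1},a_r)$ for $r=1,\dots,N$, and put $s=a_0$ and $t=b_N$. All these arcs are *main arcs*, and they have leader weight $0$. We add the following arcs of leader weight $-1$:

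- arcs from $s$ to every other vertex, and from every other vertex to $t$;
- an arc from the $q$-vertex of each literal in a variable block to the $p$-vertex of each occurrence of its negation in a clause block.

The digraph is acyclic. The cost is $2N+1$ on $S$, it is $2N-1$ on the main arcs $(p,q)$, and it is $2N$ on all other arcs. Let $x$ be the incidence vector of $S$, and let the follower have the weights $-x$. Then all $s$–$t$ paths are optimal. The optimistic ones are those made of main arcs, and each of them contains $S$.

We claim that an improving direction exists if and only if there are a path $I$ of main arcs and a 0/1 labelling $\pi$ of the vertices, nondecreasing along all arcs outside $S$, such that

$$\sum_{(y,z)\in I}c_{yz}(\pi_z-\pi_y)<0. \tag{7}$$

Given $I$ and $\pi$, put $d_{yz}=\pi_z-\pi_y$ on $I$ and $d_{yz}=0$ elsewhere. The potential $\pi$ shows that $I$ is a longest path for $d$, so $d$ is improving.

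Conversely, let $d$ be improving, and let $I$ be a path of main arcs that is longest for $d$. Let $\pi_z$ be the maximum length of an $s$–$z$ path. Then $\pi_z-\pi_y\ge d_{yz}$ on all arcs, with equality on $I$. So this real labelling is nondecreasing outside $S$ and satisfies (7). The indicator of one of its upper level sets satisfies (7) as well. This proves the claim.

A 0/1 labelling with (7) is not constant, so $\pi_s=0$ and $\pi_t=1$. Along $I$ it falls $k\le N$ times, always on arcs of $S$, and it rises $k+1$ times. The sum in (7) is therefore at least

$$(k+1)(2N-1)-k(2N+1)=2N-1-2k.$$

It is negative exactly if $k=N$ and all rises occur on main arcs $(p,q)$. In that case every block has a literal with $(\pi_p,\pi_q)=(0,1)$. The variable blocks define an assignment, and the added arcs force the literals chosen in the clause blocks to be true.

Conversely, take a satisfying assignment. Put $\pi_{a_r}=0$ and $\pi_{b_r}=1$. Label the pair $(p,q)$ of a true literal by $(0,1)$. Label that of a false literal by $(0,0)$ in a variable block and by $(1,1)$ in a clause block. A path through true literals then satisfies (7). This proves the first statement.

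For matchings, take vertices $y^+$ for $y\ne t$ and $y^-$ for $y\ne s$. Take an edge $y^+z^-$ for every arc $(y,z)$, and an edge $y^+y^-$ for every $y\ne s,t$. Since the digraph is acyclic, the perfect matchings correspond to the $s$–$t$ paths. The edges $y^+y^-$ get weight zero for both players and lie outside $S$. Give them a large cost by Lemma 8, applied to the sum of their coordinates. Then an improving direction exists if and only if one exists in the path instance. □

## 7 Conclusions

We have classified all sets of rational polytopes by the complexity of recognizing local optimistic solutions, for a leader who raises weights at a positive linear cost and an arbitrary number of followers. The answer depends only on the edges and the two-dimensional faces. Matroids are tractable because it suffices to try lowering one weight at a time, and among set systems they cannot be extended beyond generalized matroids.

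Three questions remain open. The reduction in Sect. 5.2 uses costs of exponential size, so it does not show strong hardness. For a single follower we have treated paths and assignments, but we have no complete classification. Finally, our results do not cover pricing problems in which the leader's payment is bilinear in $x$ and $y$.
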